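# Acquisition Games with Shared Locks: Threshold Equilibria and the Parity of Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study games in which agents control Poisson clocks, at bounded rates and linear cost, to take a sequence of locks before a deadline. An agent learns that a lock is gone only by contacting it. When all agents need the same locks in the same order, Singh and Kavitha showed that it suffices to search for each lock at full rate until a time threshold. We ask when this remains true if the agents work on different projects that have some locks in common. The answer depends on the graph that joins each project to its locks. An equilibrium with one fixed threshold per agent and lock exists, for all orders and parameters, if and only if the graph is a forest. Now let the thresholds depend on the agent's earlier contact times, and suppose that no project shares more than two of its locks. Then a threshold equilibrium exists, for all orders and parameters, if and only if no cycle passes through an even number of projects. On every even cycle there are games in which some agent postpones its search in every equilibrium.

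## I. Introduction

Acquisition games were studied under full information and under no information by Altman [1]. Kavitha, Maheshwari and Altman [2] introduced a version in which each agent observes only its own contacts, and analysed it for two agents and at most two locks. Singh and Kavitha [3] allowed any number of agents and locks. They proved that, against any opponents, some best response searches for each lock at full rate until a threshold and then gives up. Moreover, the threshold need not depend on when the previous lock was won. This reduces the game to finite dimension.

In [2], [3] all agents follow the same route, so the winner of the first lock never meets another rival. Suppose instead that there are several projects whose sets of locks overlap, as with products that need overlapping sets of patents. Then any lock can be contested, and a successful contact says something about the locks that lie ahead. A later contact may say more. This raises the question that we answer here: *for which patterns of shared locks is there never a need to wait?*

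The answer turns on parity. Place $m$ projects in a ring, each sharing one lock with each of its two neighbours, like Dijkstra's dining philosophers [4]. A fast agent eliminates its neighbour, which spares the next agent, which eliminates the one after it, and so on. This chain links the two locks of a given agent.

- If $m$ is odd, finding the first lock free at a later time is never better news about the second. Delay is then useless.
- If $m$ is even, it can be better news. An agent may then prefer to contact its first lock late, so as to avoid paying for a second lock that is already gone.

We prove that fixed thresholds suffice in every game on a graph exactly when the graph is a forest. This contains the best response theorems of [3], where the graph is a star. When no project shares more than two locks, we prove that history-dependent thresholds suffice in every game exactly when there is no even ring. For projects with more shared locks we obtain a necessary condition and a sufficient condition, which do not coincide. The failure of thresholds is already visible in the two-agent, two-lock game of [2], once one agent takes the locks in the opposite order. For even rings of four or more projects it occurs even when all routes follow one ranking of the locks, which is the usual rule for preventing deadlock [5].

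We use the approach of [2], [3]: open-loop control between information updates. The main new step is a covariance identity along a ring. Its alternating sign resembles that of correlations in monomer-dimer systems [6]. Characterizing the networks on which an equilibrium property holds for all parameters is an idea from routing games [7]. Delay for the sake of information is familiar from investment games with observed actions [8]. Competition for complementary patents is studied in [9], [10], and a patent race with private progress in [11]. We know of no earlier work that relates threshold equilibria to the pattern of shared locks.

## II. Problem statement

There are finitely many locks and projects, and each project needs a nonempty set of locks. The *overlap graph* $H$ is the bipartite graph that joins each project to the locks it needs. A lock is *shared* if at least two projects need it. A *game on $H$* is specified by:

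- an order on the locks of each project, called its *route*;
- a nonempty finite set of agents for each project, each agent working on one project;
- a deadline $0<T<\infty$ and a cost factor $\nu>0$;
- for each agent $i$, with route $\ell_1,\dots,\ell_M$, a rate bound $\beta^i>0$ and rewards $c^i_1,\dots,c^i_M\ge0$.

The length $M$ depends on the project. The model of [3] is the case of one project. We drop the superscript $i$ when the agent is clear.

**Information structure:** The first agent to contact a lock takes it for good, and only that contact is successful. An agent observes the times and outcomes of its own contacts and nothing else. After an unsuccessful contact it can earn nothing more, and it leaves. The locks it has taken stay taken.

**State and strategy:** An agent searching for its $k$-th lock has seen only successes. Its state is therefore the vector $z=(t_1,\dots,t_{k-1})$ of its contact times. We write $t_0=0$ and $\Delta_k=\{0\le t_1\le\dots\le t_k\le T\}$. A strategy is a family of Borel functions $a_k(t;z)\in[0,\beta]$, $(z,t)\in\Delta_k$, giving the rate of the agent's Poisson clock. The clocks are independent.

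**Rewards/Costs:** A successful $k$-th contact earns $c_k$. Searching at rate $a$ costs $\nu a$ per unit time.

**Game formulation:** Run the strategy of agent $i$ as if all its contacts succeeded. Call the resulting times $\tau^i_1,\dots,\tau^i_M$ its *virtual times*, with value $\infty$ for contacts not made by $T$. The virtual times of different agents are independent, and finite ties have probability zero. The actual play is obtained by processing them in increasing order and discarding the remaining times of any agent that fails.

Fix the opponents of $i$. Let $Q_k(t_1,\dots,t_k)$ be the probability that the first $k$ contacts of $i$ all succeed when made at these times, and let $Q_0=1$. The function $Q_k$ has three elementary properties.

- It is nonincreasing in its last argument.
- It is continuous, because moving a contact across an interval that contains no opponent's virtual time changes nothing.
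- It is at least $q:=\exp(-T\sum_j\beta^j)>0$, since with at least this probability no opponent makes any contact.

In each stage the expected integral of the rate equals the probability of a contact. Hence the utility of agent $i$ is

$$\phi^i=\sum_{k=1}^M\mathbb E\Big[\big(c_kQ_k(\tau_1,\dots,\tau_k)-\nu Q_{k-1}(\tau_1,\dots,\tau_{k-1})\big)\mathbf 1\{\tau_k\le T\}\Big].\tag{1}$$

Best responses (BR) and Nash equilibria (NE) always allow deviations to arbitrary strategies.

### A. Important results

*Threshold (T) strategy:* a strategy of the form $a_k(t;z)=\beta\,\mathbf 1\{t\le\theta_k(z)\}$.

*M-thresholds (MT) strategy:* a T-strategy in which every $\theta_k$ is constant.

These are the classes of [3], except that our T-strategies may use all earlier contact times.

*Ring:* a cycle of $H$. It passes through $m\ge2$ projects and $m$ locks, and we call it *odd* or *even* according to the parity of $m$. The graph $H$ is an *odd cactus* if all its rings are odd and no two rings have a common edge. Every forest is an odd cactus.

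**Theorem 1 [Fixed thresholds].** *Every game on $H$ has an NE in MT-strategies if and only if $H$ is a forest. On a forest, each agent has an MT-strategy as a BR against every profile of its opponents.*

**Theorem 2 [Parity].**

*(i) If $H$ is an odd cactus, every game on $H$ has an NE in T-strategies, and each agent has a T-strategy as a BR against every profile of its opponents.*

*(ii) If $H$ has an even ring, some game on $H$ has no NE in T-strategies.*

*(iii) Suppose that each project has at most two shared locks. Then every game on $H$ has an NE in T-strategies if and only if $H$ has no even ring.*

The negative statements are not caused by a lack of equilibria.

**Theorem 3 [Existence].** *Every game on every overlap graph has an NE.*

The positive parts of Theorems 1 and 2 are proved in Sections III and IV, and the rest in Section V. Theorem 3 follows by a standard argument, given in the Appendix.

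## III. Best responses

Fix agent $i$, its project $p$, and the strategies of its opponents.

**Dynamic programming equations:** Let $\eta_k(z,t)=Q_k(z,t)/Q_{k-1}(z)$. This is the conditional probability that a $k$-th contact at time $t$ succeeds. Starting from $v_{M+1}=0$, define backwards

$$g_k(t;z)=\eta_k(z,t)\big(c_k+v_{k+1}(z,t)\big)-\nu,\tag{2}$$

$$-\partial_tw_k(t;z)=\beta\big(g_k(t;z)-w_k(t;z)\big)^+,\qquad w_k(T;z)=0,\qquad v_k(z)=w_k(t_{k-1};z).\tag{3}$$

All these functions are continuous. We call $g_k$ the *gain* of a contact.

**Lemma 1.** *Fix $k$ and $z$, write $g=g_k(\cdot;z)$ and $w=w_k(\cdot;z)$, and let*
$$J(s,a)=\int_s^Tg(t)\,a(t)\,e^{-\int_s^ta}\,dt .$$

*(i) We have $w(s)=\max_aJ(s,a)$. A policy $a$ attains the maximum if and only if, almost everywhere on $[s,T]$, $a=\beta$ where $g>w$ and $a=0$ where $g<w$.*

*(ii) We have $0\le w(s)\le(1-e^{-\beta T})\max_{t\ge s}g(t)^+$. If $g$ is nonincreasing, then $g-w$ has the same sign as $g$, and $w(s)=\int_s^Tg(t)^+\beta e^{-\beta(t-s)}dt$.*

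*(iii) A strategy is a BR if and only if, for every $k$, the policy $a_k(\cdot;z)$ maximizes $J(t_{k-1},\cdot)$ for almost every $z$ under the law of the strategy's own virtual times.*

Thus thresholds are optimal whenever the gains decrease in time. In [3], $\eta_k=1$ for $k>1$. Here $\eta_k$ can depend on the earlier contact times, and the next two lemmas describe how.

**Lemma 2.** *Suppose that no two rings have a common edge. For each $k$, one of the following holds.*

*(a) $\eta_k(z,t)$ depends only on $t$.*

*(b) There is $l<k$ such that $A=\ell_l$, $p$ and $B=\ell_k$ are consecutive on a ring, and*
$$\eta_k(z,t)=\mathbb P(\sigma_B>t\mid\sigma_A>t_l).$$
*Here $\sigma_A,\sigma_B$ are the first contact times of $A,B$ when the component of $H-p$ containing them is played alone, with $A$ treated as taken from time $0$.*

**Lemma 3.** *If the ring in Lemma 2(b) is odd, then $\mathbb P(\sigma_B>t\mid\sigma_A>s)$ is nonincreasing in $s\in[0,t]$.*

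Lemma 3 is the heart of the paper. It holds for arbitrary strategies of the opponents and arbitrary orders. All three lemmas are proved in the Appendix.

### A. Best responses in Theorems 1 and 2

Let $H$ be an odd cactus. By Lemmas 2 and 3, every $\eta_k$ is nonincreasing in each of its arguments. We show by backward induction that the same holds for $g_k$ and $v_k$.

Suppose that $v_{k+1}$ is nonincreasing. Both factors in (2) are nonnegative and nonincreasing, so $g_k$ is nonincreasing. Now let $z\le z'$ coordinatewise. In state $z$ the agent can stay idle until $t'_{k-1}$ and then copy an optimal policy for $z'$. Since $g_k(\cdot;z)\ge g_k(\cdot;z')$, this gives $v_k(z)\ge v_k(z')$.

By Lemma 1, the T-strategy with

$$\theta_k(z)=\sup\{t\in[t_{k-1},T]:g_k(t;z)>0\},\qquad\sup\emptyset:=0,\tag{4}$$

is a BR. Each $\theta_k$ is nonincreasing in $z$.

If $H$ is a forest, only case (a) of Lemma 2 occurs. Backward induction then shows that $g_k(t;z)=g_k(t)$ does not depend on $z$. The constants $\theta_k=\sup\{t\in[0,T]:g_k(t)>0\}$ give a BR. ∎

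## IV. Reduced game

We use the fixed point theorem of Fan and Glicksberg [12], [13]: *a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself, with closed graph and nonempty convex values, has a fixed point.*

Let $H$ be an odd cactus. Let $\Theta^i$ be the set of tuples $(\theta_k)_{k\le M}$ of coordinatewise nonincreasing functions $\theta_k:\Delta_{k-1}\to[0,T]$, with the $L^1$ topology ($\theta_1$ is a number). This set is convex and closed. It is compact, because bounded monotone functions have uniformly bounded variation. If $H$ is a forest, let $\Theta^i$ consist of the constant tuples only.

For a profile $\theta\in\prod_j\Theta^j$, compute the gains $g_k$ of agent $i$. Let $\Phi^i(\theta)$ be the set of $\vartheta\in\Theta^i$ such that, for all $k$ and almost all $(z,t)\in\Delta_k$,

$$g_k(t;z)>0\ \Rightarrow\ t\le\vartheta_k(z),\qquad g_k(t;z)<0\ \Rightarrow\ t\ge\vartheta_k(z).\tag{5}$$

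This set is convex, and it is nonempty by Section III-A. Its elements are BRs by Lemma 1, since finite virtual times have densities.

It remains to check that the graph is closed. Under a T-strategy, $(\tau_1,\dots,\tau_k)$ has density
$$\beta^ke^{-\beta t_k}\prod_{l\le k}\mathbf 1\{t_l\le\theta_l(t_1,\dots,t_{l-1})\}$$
on $\Delta_k$. So $L^1$ convergence of thresholds implies convergence in total variation of the virtual times, and hence uniform convergence of each $Q_k$. We have $Q_k\ge q$, and by Lemma 1(i) the map $g\mapsto w$ is $1$-Lipschitz in the supremum norm. Backward induction therefore gives uniform convergence of each $g_k$. Condition (5) now passes to the limit along a subsequence on which the $\vartheta_k$ converge almost everywhere.

Thus $\prod_i\Phi^i$ has a fixed point. It is an NE in T-strategies, and in MT-strategies if $H$ is a forest. ∎

## V. Games on a ring

In the next two theorems each project has two locks and one agent. For $m\ge3$, let the locks be $1,\dots,m$, and give agents $1,2,3,\dots,m$ the respective routes

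$$(1,2),\quad(3,2),\quad(3,4),\ (4,5),\ \dots,\ (m,1).\tag{6}$$

That is, agent $j\ge3$ has route $(j,j+1)$ modulo $m$. All these routes follow the single ranking $3,4,\dots,m,1,2$.

**Theorem 4.** *Consider the routes (6), with $\nu=1$.*

*(i) If $m$ is odd, there are parameters for which no NE consists of MT-strategies.*

*(ii) If $m$ is even and $\delta>0$, there are parameters with the following property. In every NE, agent 1 earns at least $1/2-\delta$, whereas every T-strategy would earn it at most $\delta$ against the same opponents.*

For $m=2$, identical agents suffice.

**Theorem 5.** *Let two agents have routes $(A,B)$ and $(B,A)$, with $\beta^1=\beta^2=\nu=1$ and rewards $(c_1,c_2)=(0,c)$ for both, where $c>4$. There is $T_0(c)$ such that, for $T\ge T_0(c)$, no NE has both agents using a threshold policy for their first lock.*

Both theorems are proved in Appendix R.

### A. Completing the proofs of Theorems 1 and 2

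Suppose that $H$ contains a ring. Give every project one agent. Let each project of the ring begin its route with its two ring locks, with the order and parameters of Theorem 4 (taking $\delta<1/4$) or Theorem 5. Set all other rewards to zero.

By Lemma 1, in any NE the agents outside the ring never search, and those on the ring stop after two locks. So every NE restricts to an NE of the ring game. Hence there is no NE in MT-strategies, and none in T-strategies if the ring is even. This proves Theorem 1 and Theorem 2(ii).

For Theorem 2(iii), it suffices to show that a graph without even rings, in which each project has at most two shared locks, is an odd cactus. Suppose that two distinct rings have a common edge. Their union contains two vertices joined by three internally disjoint paths. Every lock on these paths is shared, so neither end vertex is a project. Two of the three paths contain numbers of projects of the same parity. Together they form an even ring, a contradiction. ∎

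### B. An example in closed form

Take the game of Theorem 5 with $c>2$, and remove the deadline. Define $t^*>0$ by $e^{t^*}+2t^*=c-1$, and put

$$S_1(t)=\begin{cases}e^{-t},&t\le t^*,\\[2pt] \dfrac1{c-1}+\Big(e^{-t^*}-\dfrac1{c-1}\Big)e^{-\frac{c-1}{c+1}(t-t^*)},&t>t^*.\end{cases}$$

*It is an NE for both agents to search for the first lock at rate $-S_1'/S_1$ and for the second at full rate.* The first rate equals $1$ until $t^*$. It then lies strictly between $0$ and $1$ and decays to zero, so the agents slow down but never give up.

To verify this, let $S_2(t)=\mathbb P(\tau_2>t)$, so that $S_2'=S_1-S_2$. Against this strategy, $Q_1(s)=S_2(s)$ and $Q_2(s,t)=S_1(t)$. Since $cS_1>1$, the second gain is positive and decreasing, and full rate is optimal for the second lock. The first gain is then

$$g(s)=c\int_s^\infty S_1(t)e^{-(t-s)}dt-S_2(s)-1 .$$

It satisfies $g'=g-\psi$, where $\psi=(c+1)S_1-2S_2-1$. As $g$ is bounded, $g(s)=\int_s^\infty\psi(t)e^{-(t-s)}dt$.

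On $[0,t^*]$ we have $\psi(t)=e^{-t}(c-1-2t)-1$, which decreases to $\psi(t^*)=0$. After $t^*$, differentiation gives $\psi'=-\psi$, so $\psi=0$. Thus $g$ is positive and decreasing before $t^*$, and zero afterwards. Full rate makes the contact time stochastically smallest, so every policy with full rate on $[0,t^*]$ is optimal.

## Conclusions

The fixed-threshold equilibria of [3] extend to all games on an overlap graph exactly when the graph is a forest. On an odd cactus an agent may have to remember when it won its earlier locks, but it never has to wait. An even ring can force waiting. When each project shares at most two locks, these cases cover all graphs.

One case remains open for T-strategies: graphs that have no even ring but have two odd rings with a common edge. This requires a project with at least three shared locks. We have not addressed uniqueness of equilibria.

## References

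[1] E. Altman, "A stochastic game approach for competition over popularity in social networks," *Dynamic Games and Applications* 3 (2013).

[2] V. Kavitha, M. Maheshwari and E. Altman, "Acquisition games with partial-asymmetric information," arXiv:1909.06633.

[3] V. Singh and V. Kavitha, "Asymmetric information acquisition games," arXiv:2009.02053.

[4] E. W. Dijkstra, "Hierarchical ordering of sequential processes," *Acta Informatica* 1 (1971).

[5] J. W. Havender, "Avoiding deadlock in multitasking systems," *IBM Systems Journal* 7 (1968).

[6] O. J. Heilmann and E. H. Lieb, "Theory of monomer-dimer systems," *Comm. Math. Phys.* 25 (1972).

[7] I. Milchtaich, "Topological conditions for uniqueness of equilibrium in networks," *Math. Oper. Res.* 30 (2005).

[8] C. Chamley and D. Gale, "Information revelation and strategic delay in a model of investment," *Econometrica* 62 (1994).

[9] D. J. Clark and K. A. Konrad, "Fragmented property rights and R&D competition," SFB/TR 15 Discussion Paper 123 (2006).

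[10] J. P. Choi and H. Gerlach, "Selection biases in complementary R&D projects," CESifo Working Paper 3425 (2011).

[11] P. Kocourek, "Revealing private information in a patent race," CERGE-EI Working Paper 693 (2021).

[12] K. Fan, "Fixed-point and minimax theorems in locally convex topological linear spaces," *Proc. Nat. Acad. Sci. USA* 38 (1952).

[13] I. L. Glicksberg, "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points," *Proc. Amer. Math. Soc.* 3 (1952).

[14] P. Milgrom and R. Weber, "Distributional strategies for games with incomplete information," *Math. Oper. Res.* 10 (1985).

[15] B. von Stengel, "Efficient computation of behavior strategies," *Games and Economic Behavior* 14 (1996).

## Appendix

**Proof of Lemma 1:** Differentiating $w(t)e^{-\int_s^ta}$ and using (3) gives

$$w(s)-J(s,a)=\int_s^T\big[\beta(g-w)^+-a\,(g-w)\big](t)\,e^{-\int_s^ta}\,dt .$$

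The bracket is nonnegative, and it vanishes exactly under the condition in (i). This proves (i).

The bound in (ii) holds because the probability of a contact is at most $1-e^{-\beta T}$. For nonincreasing $g$ it gives $w<g$ where $g>0$, and $w=0$ where $g\le0$. So $a=\beta\mathbf 1\{g>0\}$ is optimal, which yields the formula for $w$.

For (iii), let $D_k(z)=v_k(z)-J(t_{k-1},a_k(\cdot;z))\ge0$. Multiply by $Q_{k-1}(z)$, substitute (2), take expectations over the virtual times, and sum over $k$. The value terms telescope, and (1) gives

$$v_1-\phi^i=\sum_k\mathbb E\big[(Q_{k-1}D_k)(\tau_1,\dots,\tau_{k-1})\,\mathbf 1\{\tau_{k-1}\le T\}\big],\qquad\tau_0=0.$$

The strategy $a_k=\beta\mathbf 1\{g_k>w_k\}$ makes the right side zero. Since $Q_{k-1}>0$, (iii) follows. ∎

**Proof of Lemma 2:** In any project other than $p$, only the agent with the earliest first contact matters. The others find the first lock taken and leave without changing anything. We may therefore regard each such project as one agent, with a vector of virtual times independent of all the others.

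The other agents of $p$ contribute to each $Q_k$, $k\ge1$, the same factor: the probability that none of them makes a contact before $t_1$. This affects only $\eta_1$, so we may ignore them.

Let agent $i$ make its contacts at $t_1,\dots,t_k$ whether or not the earlier ones succeed. This does not change the event that all of them succeed. In this modified play the components of $H-p$ do not interact, and they use independent clocks. So $Q_k$ is a product with one factor for each component.

A component contains at most two locks of $p$. Indeed, if it contained three, $x,x',x''$, then paths from $x$ to $x'$ and from $x$ to $x''$ would give two rings through the edge $px$.

Suppose that a component contains exactly one lock $\ell_l$ of $p$. Its factor is $1$ for $k<l$. For $k\ge l$ it is the probability that the component, played alone, does not contact $\ell_l$ before $t_l$.

Suppose that it contains $A=\ell_l$ and $B=\ell_{l'}$ with $l<l'$. If nobody contacts $A$ before $i$ does, the play is the same as if $A$ had been taken at time $0$. So the factor is

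$$1\ \ (k<l),\qquad\mathbb P(\sigma_A>t_l)\ \ (l\le k<l'),\qquad\mathbb P(\sigma_A>t_l,\ \sigma_B>t_{l'})\ \ (k\ge l').$$

In passing from $Q_{k-1}$ to $Q_k$, only the factor of the component containing $\ell_k$ changes. Taking the ratio proves the lemma. ∎

**Proof of Lemma 3:** Write the ring, with $p$ removed, as the path
$$A=x_0,\ p_1,\ x_1,\ \dots,\ p_r,\ x_r=B .$$
The ring has $r+1$ projects, so $r$ is even.

*Step 1: reduction to the path.* Delete the edges of the ring. Its vertices then lie in distinct components, since otherwise a second ring would have an edge in common with it. Call these components *pieces*.

Play the piece of $x_j$ alone, and let $\xi_j$ be the first time it contacts $x_j$. Play the piece of $p_j$ alone, letting $p_j$ pass its two ring locks whenever it reaches them. Let $u_j\le u_j'$ be the times at which it reaches the earlier and the later of these locks on its route. All these times may be infinite. The variables $\xi_j$ and the pairs $(u_j,u'_j)$ are mutually independent.

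In the joint play, the piece of $x_j$ evolves as if alone until $\xi_j$. The piece of $p_j$ evolves as if alone until $p_j$ fails at a ring lock. Hence $x_j$ is first contacted from its piece at $\xi_j$, and $p_j$ contacts its earlier ring lock at $u_j$. Project $p_j$ contacts its later ring lock at a time $y_j$, which equals $u'_j$ if the earlier contact succeeded and $\infty$ otherwise.

Say that $p_j$ *points left* if its later ring lock is $x_{j-1}$, and *points right* otherwise. Let $d\in\{0,\dots,r\}$ be maximal such that $p_1,\dots,p_d$ all point left.

*Step 2: the independent cases.* If $d=0$, then $p_1$ fails at $A$ if it gets there. So $\sigma_A=\xi_0\wedge u_1$, and $\sigma_B$ depends on neither $\xi_0$ nor $(u_1,u'_1)$.

Next suppose that $d\ge1$ and that, for some $j>d$, $p_j$ points right and $p_{j+1}$ points left. The outcome at $x_j$ affects no further contact with a ring lock. So $\sigma_A$ depends only on variables with index at most $j$, and $\sigma_B$ only on variables with index greater than $j$.

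In both cases $\sigma_A$ and $\sigma_B$ are independent, and the conditional probability does not depend on $s$.

*Step 3: two chains.* In the remaining case $d\ge1$, and $p_{d+1},\dots,p_r$ all point right (there are none if $d=r$). We have $\sigma_A=\xi_0\wedge y_1$, and $\xi_0$ is independent of $(y_1,\sigma_B)$. Fix $t$ and an interval $I\subseteq[0,t]$, and put
$$X=\mathbf 1\{y_1\in I\},\qquad Z=\mathbf 1\{\sigma_B>t\}.$$

For $j<d$,

$$y_j=\begin{cases}u'_j&\text{if }u_j<\xi_j\wedge y_{j+1},\\ \infty&\text{otherwise.}\end{cases}\tag{7}$$

Define $y^0_j$ by the same recursion, started from $y_d^0=\infty$, and let $X^0=\mathbf 1\{y^0_1\in I\}$. The map $y_{j+1}\mapsto y_j$ in (7) is nonincreasing. So $y_1\le y_1^0$ if $d$ is odd, and $y_1\ge y_1^0$ if $d$ is even. Both times lie in $\{u_1',\infty\}$, and hence

$$(-1)^{d-1}(X-X^0)\ge0.\tag{8}$$

If $d<r$, then $\sigma_B=\xi_r\wedge y_r$. For $j>d+1$, the time $y_j$ equals $u_j'$ if $u_j<\xi_{j-1}\wedge y_{j-1}$, and $\infty$ otherwise. Let $Z^0$ be the value of $Z$ obtained by replacing $y_{d+1}$ with $\infty$ in this recursion. If $d=r$, then $\sigma_B=\xi_r\wedge u_r$, and we put $Z^0=0$. In both cases

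$$(-1)^{r-d}(Z-Z^0)\ge0.\tag{9}$$

This is trivial for $d=r$, and follows from the same alternation for $d<r$.

*Step 4: the two chains are never both affected.* We claim that

$$(X-X^0)(Z-Z^0)=0.\tag{10}$$

Let $d<r$. Then $X\ne X^0$ requires that $p_d$ take $x_d$, while $Z\ne Z^0$ requires that $p_{d+1}$ take $x_d$. These events are disjoint.

Let $d=r$ and $Z=1$. Then $y_r\ge u_r>t$. By downward induction in (7), for each $j$ either $y_j=y_j^0$ or both exceed $t$. Indeed, if $u'_j>t$ then both exceed $t$. If $u_j'\le t$ then $u_j\le t$, and the two comparisons in (7) agree. As $I\subseteq[0,t]$, we get $X=X^0$. This proves (10).

*Step 5: the covariance.* The variable $X^0$ uses only variables with index less than $d$, while $Z$ and $Z^0$ use only indices at least $d$. If $d<r$, then $Z^0$ uses only $(u_j,u_j')_{j>d+1}$ and $(\xi_j)_{j>d}$, none of which enters $X$. If $d=r$, then $Z^0$ is constant. Therefore
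$$\operatorname{Cov}(X^0,Z)=\operatorname{Cov}(X,Z^0)=\operatorname{Cov}(X^0,Z^0)=0 .$$
Together with (10), this gives

$$\operatorname{Cov}(X,Z)=\operatorname{Cov}(X-X^0,Z-Z^0)=-\,\mathbb E[X-X^0]\;\mathbb E[Z-Z^0].\tag{11}$$

By (8) and (9), $(-1)^r\operatorname{Cov}(X,Z)\ge0$. Since $r$ is even, the covariance is nonnegative for every interval $I\subseteq[0,t]$. Hence $C(s,t):=\operatorname{Cov}(\mathbf 1\{y_1\le s\},Z)$ is nonnegative and nondecreasing in $s\in[0,t]$. Finally,

$$\mathbb P(\sigma_B>t\mid\sigma_A>s)=\mathbb P(\sigma_B>t)-\frac{C(s,t)}{\mathbb P(y_1>s)},\tag{12}$$

and the denominator is positive and nonincreasing in $s$. ∎

**Proof of Theorem 3:** We identify a strategy with the law of its virtual times, in the spirit of [14], [15]. Let $f_k$ be the density of $(\tau_1,\dots,\tau_k)$ on $\Delta_k$, with $f_0=1$ and $f_{M+1}=0$. Then, almost everywhere,

$$0\le f_k(z,t)\le\beta\Big(f_{k-1}(z)-\int_{t_{k-1}}^tf_k(z,s)\,ds\Big).$$

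Conversely, every family satisfying these inequalities comes from a strategy: take $a_k$ to be $f_k$ divided by the bracket, and $0$ where the bracket vanishes. These families form a closed, bounded, convex subset of $\prod_kL^2(\Delta_k)$. In the weak topology this set is compact and metrizable.

On the event of exactly $k$ virtual contacts, their times have density $f_k(z)-\int f_{k+1}(z,t)\,dt$. This is a weakly continuous affine function of $f$.

The utility (1) is the expectation of a fixed bounded Borel function of all the virtual times. It is therefore a finite sum of integrals of bounded functions against products of such densities, one for each agent, in separate variables. Tensor products of bounded, weakly convergent $L^2$ sequences converge weakly. So each utility is jointly continuous, and it is affine in the agent's own $f$. The Fan–Glicksberg theorem applied to the BR correspondence gives an NE. ∎

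## Appendix R: Rings

**Lemma 4.** *Consider an agent with two locks, against any opponents. If $c_2>\nu/q$, every BR searches for the second lock at full rate until $T$. If $c_1>e^{\beta T}(c_2+\nu)/q$, every BR searches for the first lock at full rate until $T$.*

**Proof:** The gain $g_2(t;s)$ is nonincreasing in $t$ and at least $c_2q-\nu$, so the first claim follows from Lemma 1. Next, $0\le v_2\le c_2$ and $Q_1$ is nonincreasing. Lemma 1(ii) gives $w_1(t)\le(1-e^{-\beta T})(c_1Q_1(t)+c_2)$. Hence $g_1-w_1\ge e^{-\beta T}c_1q-c_2-\nu>0$. ∎

Call an agent *eager* if both conditions hold. Once the rates and the deadline are fixed, any agent can be made eager by a choice of its rewards.

**Proof of Theorem 4:** In both parts, agents $2,\dots,m$ are made eager. In every NE their virtual times are then the first two points of independent Poisson processes, cut off at $T$. Let $F=\{\tau^2_1<\tau_1^3\}$ be the event that agent 2 takes lock 3. The functions $Q_k$ and $g_k$ below are those of agent 1, whose locks are $A=1$ and $B=2$.

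*(i)* Take $T=2$ and all $\beta^j=1$. The function
$$R(t)=\mathbb P(\sigma_B>t)=1-\mathbb P(F,\ \tau_2^2\le t)$$
is strictly decreasing. Put $c_2^1=1/R(1)$, and choose $c^1_1$ as in Lemma 4. In every NE, $\tau^1_1$ then has a positive density on $[0,2]$.

We are in Step 3 of the proof of Lemma 3, with $r=m-1$, $d=r-1$ and $x_d=3$. Take $t=1$ and $I=[0,s]$ with $0<s<1$. Then $\mathbb E[Z-Z^0]=R(1)-1\ne0$. The event
$$\tau_1^3<\tau^3_2<\tau^4_1<\dots<\tau^m_2<s<\tau^2_1$$
has positive probability. On it, agents $3,4,\dots,m$ alternately pass and fail their first locks, and setting $y_d=\infty$ reverses which of them reach their second locks. So $X\ne X^0$ there, and $\mathbb E[X-X^0]\neq0$ by (8).

Thus $C(s,1)>0$ by (11), and (12) gives $g_2(1;s)<0$. By continuity and Lemma 1, a constant second threshold in a BR must satisfy $\theta_2<1$.

On the other hand, for each $t\in(0,1)$ we have $g_2(t;0)=R(t)/R(1)-1>0$. By continuity, $g_2$ is positive in a neighbourhood of $(t;0)$. This forces $\theta_2\ge1$, a contradiction.

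*(ii)* For small $\varepsilon>0$, take

$$\beta^1=\varepsilon^{1/2},\qquad\beta^2=1,\qquad\beta^j=\varepsilon^{j-3}\ \ (3\le j\le m),\qquad T=2\varepsilon^{-m},\qquad(c^1_1,c^1_2)=(0,4).$$

As $\varepsilon\to0$, we have $\mathbb P(F)\to1/2$, and the event

$$D=\Big\{\max(\tau^2_2,\tau^3_2)<\varepsilon^{-1/4},\quad\varepsilon^{-3/4}<\tau^4_1<\tau^4_2<\dots<\tau_1^m<\tau^m_2<T/2\Big\}$$

has probability tending to one. Locks 1 and 2 are last on the opponents' routes, so agent 1 does not influence when the opponents make contacts.

- On $D\cap F$, agent 2 contacts lock 2 before $\varepsilon^{-1/4}$. Agents $3,5,\dots,m-1$ fail at their first locks, and agents $4,6,\dots,m$ pass theirs. So agent $m$ contacts lock 1 between $\varepsilon^{-3/4}$ and $T/2$.
- On $D\setminus F$, agents $3,5,\dots,m-1$ take both their locks, and agents $2,4,\dots,m$ fail at their first locks. No opponent ever contacts lock 1 or lock 2.

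Therefore, uniformly in the indicated ranges,

$$Q_2(s,t)=\tfrac12+o(1)\quad(t\ge\varepsilon^{-1/4}),\qquad Q_1(s)=\begin{cases}1-o(1),&s\le\varepsilon^{-3/4},\\ \tfrac12+o(1),&s\ge T/2.\end{cases}$$

By (1),
$$\phi^1=\mathbb E\big[(4Q_2(\tau_1,\tau_2)-Q_1(\tau_1))\mathbf 1\{\tau_2\le T\}-\mathbf 1\{\tau_1\le T\}\big].$$

Under any T-strategy, the probability that $\tau_1$ is finite and outside $[\varepsilon^{-1/4},\varepsilon^{-3/4}]$ is at most $\varepsilon^{1/4}+\exp(-\varepsilon^{-1/4})$. When $\tau_1$ lies in this interval, the integrand is at most $(2-1)-1+o(1)$. The integrand is bounded, and it vanishes when $\tau_1=\infty$. So all T-strategies earn at most $o(1)$, uniformly.

Now let agent 1 stay idle until $T/2$ and then search at full rate. Both virtual contacts occur with probability $1-o(1)$. This strategy earns $(2-\tfrac12)-1+o(1)=\tfrac12+o(1)$. Taking $\varepsilon$ small proves (ii). ∎

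**Proof of Theorem 5:** Let $S^j_k(t)=\mathbb P(\tau^j_k>t)$. For agent $i$ with opponent $j$, we have $Q_1(s)=S^j_2(s)$ and $Q_2(s,t)=S^j_1(t)$. So the second gain has the sign of $cS^j_1(t)-S_2^j(s)$. By Lemma 1(ii), the first gain is

$$g^i(s)=\int_s^T\big(cS^j_1(t)-S^j_2(s)\big)^+e^{-(t-s)}\,dt-1.\tag{13}$$

Let $w^i$ be the corresponding solution of (3). Suppose that an NE has first-lock thresholds $\theta^1$ and $\theta^2$. By symmetry assume $\theta:=\theta^2\le\theta^1$. Put $\rho=e^{-\theta}$ and $\theta_0=\frac12\log(c/4)>0$. Every lower bound on $T$ used below depends only on $c$.

*Step 1: $\theta\ge\theta_0$.* It is optimal for agent 2 not to search after $\theta$, so $w^2(\theta)=0$ and $g^2(\theta)\le0$. We always have $S^1_1(t)\ge e^{-t}$. If $\theta<\theta_0$, then (13) gives

$$g^2(\theta)\ge\frac c2e^{-\theta}\big(1-e^{-2(T-\theta)}\big)-2\ge\sqrt c\,\big(1-e^{-2(T-\theta_0)}\big)-2,$$

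which is positive for large $T$. Hence $\theta\ge\theta_0$.

*Step 2: agent 2 may still reach $A$ after $\theta$.* Agent 2 searches just before $\theta$, so $g^2(\theta)\ge0$ by continuity. Since $\theta^1\ge\theta$, we have $S^1_1(t)\le\rho$ for $t\ge\theta$, and $S^1_2(\theta)\ge\rho$. Then (13) gives $c\rho\ge1+\rho$. In particular $\rho\ge1/c$ and $\theta\le\log c$.

Let $h=\log(1+1/c)$, and take $T>2(\log c+h)$. For $t<\theta+h$ we have $cS^1_1(t)\ge ce^{-t}>c\rho e^{-h}\ge1$. So agent 2 searches for its second lock at full rate at least until $\theta+h$. It follows that

$$S^2_2(\theta)-S^2_2(\theta+h)=\theta e^{-\theta}(1-e^{-h})\ \ge\ \gamma:=\frac{\theta_0}{c(c+1)}>0 .$$

*Step 3: agent 1 prefers to wait.* For $t\ge\theta$ we have $S^2_1(t)=\rho$, and $c\rho>1$. So, for $s\ge\theta$,

$$g^1(s)=\big(c\rho-S^2_2(s)\big)\big(1-e^{-(T-s)}\big)-1 .$$

Let $b=c\rho-S^2_2(\theta)-1$, so that $|b|\le c$. Then $g^1(\theta)\le b$, while $g^1\ge b+\gamma-ce^{-T/2}$ on $[\theta+h,T/2]$. Searching at full rate on this interval alone shows that

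$$w^1(\theta)\ge\big(b+\gamma-ce^{-T/2}\big)\big(1-e^{-(T/2-\theta-h)}\big).$$

For large $T$ the right side exceeds $b$. Hence $g^1<w^1$ in a neighbourhood of $\theta$. By Lemma 1, agent 1 does not search just before $\theta$. This contradicts $\theta^1\ge\theta>0$. ∎
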